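# Generalizing the intention-to-treat effect of an active control from several historical trials with unequal adherence: Geometric decay of hidden bias under a log-odds shift model

Claude

*Autonomous unpublished manuscript*

**Abstract:** An active-controlled trial has no placebo arm, so the intention-to-treat (ITT) effect of its control against placebo is usually imported from elsewhere. He et al. (2023) rescale a historical ITT effect by a ratio of adherence rates. This can be biased when an unmeasured factor influences both adherence and the treatment effect. In this article, we ask how much of that bias further historical trials can remove. We assume no cross-over and a hidden effect modifier that has the same conditional law in every trial and changes the odds of adherence by a factor of at most $\Gamma$. Trials differ by unknown shifts in the log odds of adherence. We prove that the effect among adherers, as a function of the adherence rate, is then bounded and analytic on an ellipse with foci 0 and 1, which cannot be enlarged. This yields a pooling formula whose bias decays geometrically in the number of distinct historical adherence rates. For the best placed rates, the factor per trial is $(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$. In a benchmark setting with known, constant adherence rates and a continuous covariate, a variance-adjusted version is minimax among all estimators, up to a factor that is at most polylogarithmic in the sample size.

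## 1 Introduction

### 1.1 HPTN 084 and its historical trials

HPTN 084 compared injectable cabotegravir with daily oral TDF/FTC for HIV prevention. To assess these drugs against placebo, He et al. (2023) factor the conditional ITT effect of TDF/FTC into an average treatment effect and a compliance term. They learn the first factor from Partners PrEP, where adherence was 80.5%, and the second from HPTN 084, where it was 52.4%. Their estimates do not use FEM-PrEP or VOICE, two other placebo-controlled trials of the same drug.

### 1.2 Hidden effect modification; between-trial adherence heterogeneity

The factorization rests on a no-interaction assumption: unmeasured factors may modify the treatment effect or compliance, but not both. Unrecorded exposure to HIV may well do both. The women who adhere when half of a trial adheres then benefit by a different average amount from those who adhere when four fifths do.

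Under no-interaction, one historical trial suffices for identification. Without it, a trial with a different adherence rate carries new information, because it averages the effect over a different group. This raises a question: **how many historical trials does it take to do the work of the no-interaction assumption, and how should they be combined?**

### 1.3 Existing approaches; related literature; limitations

Transport under nonadherence has been studied by Rudolph and van der Laan (2017), Dahabreh et al. (2022) and Clark et al. (2024). Hanscom et al. (2019) regress trial-level efficacy on adherence, taking the form of the regression as an assumption.

In the theory of marginal treatment effects (Heckman and Vytlacil, 2005), a participant adheres when a latent index crosses a threshold. Mogstad et al. (2018) and Tan et al. (2026) derive bounds in that model. In our setting its worst-case uncertainty is at least of order $1/K$ with $K$ trials (Section 3.2). Brinch et al. (2017) obtain point identification by assuming a polynomial marginal treatment effect.

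We instead use the logistic sensitivity model of Rosenbaum (2002, Section 4.2), with one intercept per trial. Changing trials then multiplies everyone's odds of adherence, as in the interventions of Kennedy (2019). The closest results we know are the geometrically shrinking bounds for fixed-effects logit panels (Chernozhukov et al., 2013; Davezies et al., 2021). There, repeated observations of each person identify the shifts in log odds. Here each person is seen once. The shifts are not identified, and their relation to the observed adherence rates depends nonlinearly on an unknown distribution.

### 1.4 Our contribution

Under Assumptions 1 and 2 below and without cross-over, we find the largest domain on which the effect among adherers must be analytic in the observed adherence rate (Theorem 1). We deduce a bias bound for every weighted average of historical Wald ratios and minimize it in closed form (Theorem 2). With one historical trial, the resulting formula is that of He et al. (2023).

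In the benchmark setting of Section 4, we prove a nearly matching lower bound for all estimators and all sample sizes (Theorem 3). There, the number of trials of size $n$ needed for root-$n$ accuracy at every target adherence rate is asymptotic to
$$\frac{\log n}{2\log\{(\sqrt\Gamma+1)/(\sqrt\Gamma-1)\}}$$
when their adherence rates are best placed (Corollary 3). Proofs are in the Appendix, which also credits the classical tools used.

## 2 Notation and framework

### 2.1 Potential outcomes

Let $S\in\{1,\dots,K\}$ index historical placebo-controlled trials, and let $S=t$ denote the target trial. A participant has covariates $\mathbf X$, an assignment $Z$ (1 for active control, 0 for placebo), binary potential uptake $D(z)$ and binary potential outcomes $Y(d)$. This notation presumes no interference and the exclusion restriction. Assignment is randomized, and **throughout there is no cross-over**: $D(0)=0$.

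The target's placebo arm is hypothetical, and we assume nothing about its experimental arm. The target law of $\mathbf X$ is absolutely continuous with respect to each historical law.

### 2.2 Estimands

Define the adherence rate and the effect among adherers by
$$p_s(\mathbf X)=P\{D(1)=1\mid\mathbf X,S=s\},\qquad \beta_s(\mathbf X)=E\{Y(1)-Y(0)\mid D(1)=1,\mathbf X,S=s\}.$$
The conditional ITT effect is $p_s\beta_s$. In a historical trial, $\beta_s$ is therefore the identified Wald ratio. The target's active-control arm identifies $p_t$. Our parameter is
$$\psi=E\{p_t(\mathbf X)\beta_t(\mathbf X)\mid S=t\}.$$
The post hoc formula of He et al. (2023) replaces $\beta_t$ by $\beta_1$.

### 2.3 The log-odds shift model

Fix $\Gamma>1$ and $H\in[0,1]$.

**Assumption 1 (Shared effect modifier).** There is an unmeasured $U\in[0,1]$ whose law given $\mathbf X$ is the same in all trials, such that
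$$E\{Y(1)-Y(0)\mid\mathbf X,U,D(1),S\}=\tau(\mathbf X,U),\qquad |\tau(\mathbf X,U)-\tau_0(\mathbf X)|\le H$$
for some functions $\tau$ and $\tau_0$.

**Assumption 2 (Log-odds shift).** For some functions $\kappa_s$,
$$\operatorname{logit}P\{D(1)=1\mid\mathbf X,U,S=s\}=\kappa_s(\mathbf X)+U\log\Gamma .$$

The functions $\tau,\tau_0,\kappa_s$ and the law of $U$ are unknown, and no smoothness is imposed. The untreated risk may vary freely with the trial and with adherence. The cases $H=0$ and $\Gamma\downarrow1$ correspond to the two branches of the no-interaction assumption. The bound $H=1$ always holds for binary outcomes. Write
$$r=\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1},\qquad \xi=\frac{\Gamma+1}{\Gamma-1}.$$
The number $r$ is Yule's coefficient of colligation for the odds ratio $\Gamma$.

## 3 Identification; pooling; sensitivity analysis

In this section we condition on $\mathbf X$ and usually suppress it.

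### 3.1 The effect among adherers as a function of adherence

As the intercept in Assumption 2 increases, the adherence rate runs through $(0,1)$. The effect among adherers is thus a function $\beta(p)$ of that rate, with $\beta_s=\beta(p_s)$ in every trial.

**Theorem 1.** *Under Assumptions 1 and 2, $\beta$ extends analytically to the ellipse*
$$\mathcal E=\{p\in\mathbb C:\ |p|+|1-p|<\xi\},$$
*and $|\beta(p)-\tau_0|\le H$ throughout $\mathcal E$. The value $\beta(1)$ is the conditional average treatment effect. If $H>0$, there is no larger connected open set to which all such curves extend analytically.*

**Corollary 1.** *Under Assumptions 1 and 2:*

*(a) For each $d\ge0$, some polynomial of degree at most $d$ is within $2Hr^{d+1}/(1-r)$ of $\beta$ on $[0,1]$.*

*(b) Wald ratios at infinitely many distinct adherence rates determine $\beta$ on all of $[0,1]$, even if the finite value of $\Gamma$ is unknown.*

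Part (a) justifies polynomial meta-regression of Wald ratios on adherence, with an explicit approximation error.

### 3.2 Pooling finitely many trials

Let $T_j$ be the Chebyshev polynomials, and define
$$b(p)=4r(p-p_t)\exp\Big\{\sum_{j\ge1}\frac4j\,\frac{r^{2j}}{1+r^{2j}}\,T_j(2p-1)\,T_j(2p_t-1)\Big\}.\tag{1}$$
This function maps $\mathcal E$ conformally onto the unit disc and sends $p_t$ to 0. Put
$$z_s=b(p_s),\qquad \Sigma_{sk}=\frac{z_sz_k}{1-z_sz_k},\qquad \Pi=\prod_{s=1}^K|z_s|.$$

**Theorem 2.** *Under Assumptions 1 and 2, any real weights with $\sum_sw_s=1$ satisfy*
$$\Big|\beta_t-\sum_sw_s\beta_s\Big|\le H\,(w^\top\Sigma w)^{1/2}.\tag{2}$$
*For all such weights, $w^\top\Sigma w\ge\Pi^2/(1-\Pi^2)$. If $p_1,\dots,p_K$ are distinct, this minimum is attained by*
$$w_s^\circ=\frac{1-z_s^2}{1-\Pi^2}\prod_{k\ne s}\frac{z_k(1-z_kz_s)}{z_k-z_s}.\tag{3}$$

For bounded weight functions, averaging (2) over the target population gives
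$$\psi\in E\Big[p_t\sum_sw_s\beta_s\,\Big|\,S=t\Big]\pm H\,E\big[p_t(w^\top\Sigma w)^{1/2}\mid S=t\big].\tag{4}$$

Each trial with a new adherence rate multiplies the minimized bound by at most $|z_s|$. For $\Gamma$ near 1, this factor is about $|p_s-p_t|\log\Gamma$. Hidden bias of first order in $\log\Gamma$ thus becomes bias of order $K$.

**Corollary 2.** *There is $z_*<1$, depending only on $\Gamma$, such that $|z_s|\le z_*$ and hence $\Pi\le z_*^K$ for all adherence rates. Moreover,*
$$r^K\le\inf_{p_1,\dots,p_K}\ \sup_{p_t}\ \Pi\le\frac{2r^K}{1-r^{2K}}.$$
*The upper bound holds when the numbers $2p_s-1$ are the zeros of $T_K$.*

For contrast, consider the threshold model $D(1)=\mathbb 1\{U\le p_s\}$ with $U$ uniform, in which the odds ratio is unbounded. The ITT effect at rate $p$ is $\int_0^p\tau(u)\,du$. Both curves $\pm H\operatorname{dist}(p,\{0,p_1,\dots,p_K\})$ are then possible. They give the same historical ITT effects, yet differ by at least $H/(K+1)$ at some target rate.

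In our model, hidden bias need not vanish with finitely many trials, however the data are used.

**Proposition 1.** *Suppose there are no covariates and $H\le1/2$. For any adherence rates in $(0,1)$, there are two models satisfying Assumptions 1 and 2 that have the same observed-data law and whose values of $\psi$ differ by at least*
$$2Hp_t\prod_{s=1}^K\tanh\Big\{\frac{\Gamma-1}{4\Gamma}\,|p_s-p_t|\Big\}.$$

### 3.3 Departures from the shift model

**Proposition 2.** *Let Assumption 1 hold. Suppose that the log odds in Assumption 2 contains an additional term $e_s(\mathbf X,U)$ whose range over $U$ has length at most $\eta$ in each trial. Then (2) holds after adding $H\eta(1+\sum_s|w_s|)/2$ to its right side.*

## 4 Estimation and inference

### 4.1 A variance-adjusted estimator

The weights (3) ignore sampling error and can be large when historical rates are close together. We study the trade-off in the following **benchmark setting**.

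- The covariate is uniform on $[0,1]$ in every trial.
- The rates $p_1,\dots,p_K,p_t\in(0,1)$ are known and do not depend on it.
- Historical trial $s$ has $n_s\ge1$ independent participants, with $P(Z=1)=1/2$. The target trial has any finite size.

Let $\mathcal M$ be the set of all such models satisfying Assumptions 1 and 2, and let $N=\sum_sn_s$. Define
$$\hat\beta_s=\frac1{n_sp_s}\sum_{i:S_i=s}(2Z_i-1)(2Y_i-1),\qquad \Omega=\operatorname{diag}\Big(\frac1{n_sp_s^2}\Big),\qquad A=H^2\Sigma+\Omega,$$
$$Q^2=\frac1{\mathbf 1^\top A^{-1}\mathbf 1},\qquad w^*=Q^2A^{-1}\mathbf 1,\qquad \hat\psi=p_t\sum_sw_s^*\hat\beta_s .$$
The estimator has the form of a random-effects meta-analysis. Its between-trial covariance $H^2\Sigma$ is determined by the adherence rates and the sensitivity parameters.

### 4.2 Optimality

**Theorem 3.** *In the benchmark setting, $\sup_{\mathcal M}E(\hat\psi-\psi)^2\le p_t^2Q^2$. With $L=\min\{K,\log(N+2)\}$, there is $c>0$, depending only on $\Gamma$, such that*
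$$cL^{-4}\,p_t\min(Q,1)\ \le\ \inf_{\tilde\psi}\sup_{\mathcal M}\{E(\tilde\psi-\psi)^2\}^{1/2}\ \le\ p_t\min(Q,1).$$
*The infimum is over all estimators based on the patient-level data of all trials.*

Since $\min(Q,1)\ge H\Pi$, no sample size brings the minimax error below $cK^{-4}p_tH\Pi$. The geometric rate in Theorem 2 is therefore the best possible in this setting.

**Corollary 3.** *In the benchmark setting, fix $H>0$, let each of $K_n$ historical trials have $n$ participants, and put $K_n^*=\log n/\{2\log(1/r)\}$.*

*(a) If the minimax root mean squared error is $O(n^{-1/2})$ uniformly in $p_t$, then $K_n\ge(1-o(1))K_n^*$, whatever the historical rates.*

*(b) This accuracy is attained with $K_n=\max(2,\lceil K_n^*\rceil)$ trials at the Chebyshev rates of Corollary 2.*

### 4.3 Extensions

With fixed $K$ and finitely many covariate strata, the adherence rates can be estimated. If the weights are smooth functions of the rates and $w^\top\Sigma w>0$, both endpoints of (4) are smooth functions of cell proportions. A lower delta-method limit for the first endpoint and an upper limit for the second then give an asymptotic confidence interval for $\psi$.

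## 5 Numerical illustration: Adherence rates in HPTN 084

Take $p_t=0.524$ and $p_1=0.805$, as reported by He et al. (2023), and add two hypothetical trials with adherence 0.30 and 0.40. Table 1 evaluates Theorem 2 without covariates. It is not a reanalysis of trial outcomes.

**Table 1.** The minimized bias bound $\Pi/\sqrt{1-\Pi^2}$ for the effect among adherers, in units of $H$.

| Historical adherence rates | $\Gamma=2$ | $\Gamma=4$ | $\Gamma=9$ |
|---|---|---|---|
| 0.805 | 0.20 | 0.41 | 0.74 |
| 0.805, 0.30 | 0.030 | 0.12 | 0.29 |
| 0.805, 0.30, 0.40 | 0.0025 | 0.019 | 0.078 |

At $\Gamma=4$, the two-trial weights are $(0.43,0.57)$. The three-trial weights are $(0.14,-0.68,1.54)$, so the last reduction has a cost in variance. Under the threshold model, every rule based on these three historical ITT effects has worst-case bias of at least $0.23H$ on the same scale.

## 6 Discussion

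A trial with poor adherence estimates efficacy imprecisely, but it helps reveal how the effect among adherers changes with adherence. Under the shift model, a few such trials can remove most of the bias from hidden effect modification. The price is that the modifier must have the same conditional law across trials. This needs scrutiny when populations differ as much as those of Partners PrEP and HPTN 084.

Several questions remain. We have not optimized the factor $L^4$. The lower bound in Theorem 3 uses the continuous covariate. Without covariates, Theorem 2 and Proposition 1 place the worst-case width of the identified set between two products with different factors, and we do not know the exact factors. Cross-over and other link functions are not covered.

## Appendix: Proofs

Put $R=1/r$, so that $\xi=(R+r)/2$, and write $x=2p-1$. For $\rho>1$, let $E_\rho$ be the open ellipse with foci $\pm1$ and semi-axes $(\rho\pm\rho^{-1})/2$. Then $p\in\mathcal E$ exactly when $x\in E_R$. Positive constants $c,C$ depend only on $\Gamma$ and may change from line to line.

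We use Bernstein's theorem (Trefethen, 2013, Theorem 8.1): if a function is analytic and bounded by $M$ on $E_\rho$, its $j$th Chebyshev coefficient has modulus at most $2M\rho^{-j}$.

All our examples have $|\tau|\le1/2$ and use Bernoulli potential outcomes with
$$E\{Y(d)\mid\mathbf X,U,D(1),S\}=\tfrac12+\tau(\mathbf X,U)\{d-D(1)\}.\tag{5}$$
In an active-control arm, $Y$ is then a fair coin given $(\mathbf X,D)$. In a placebo arm, its mean given $\mathbf X$ is $\frac12-p_s\beta_s$. The law of the experimental arm is held fixed.

### A. Proofs of Theorem 1 and Corollary 1

Set $V=\tanh\{(2U-1)(\log\Gamma)/4\}\in[-r,r]$ and $\zeta=\tanh\{\kappa/2+(\log\Gamma)/4\}$. At intercept $\kappa$, the individual adherence probability $a$ satisfies
$$2a-1=\frac{\zeta+V}{1+\zeta V},\qquad a=\frac{1+\zeta}2\,W,\qquad\text{where } W=\frac{1+V}{1+\zeta V}.$$
Hence
$$x=\varphi(\zeta):=E\,\frac{\zeta+V}{1+\zeta V},\qquad \beta=\frac{E(\tau W)}{E(W)}.\tag{6}$$

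Now let $\zeta$ be complex with $|\zeta|<R$. The segment $\{1+\zeta v:-r\le v\le r\}$ has midpoint 1 and half-length less than 1. The origin is outside the disc having this segment as a diameter. Therefore the numbers $1/(1+\zeta v)$ lie in a sector with vertex 0 and opening less than $\pi/2$.

*Boundedness.* It follows that $E(W)\ne0$ and that $A_\pm=E[\{H\pm(\tau-\tau_0)\}W]$ lie in the same sector. Thus $\operatorname{Re}(A_+\overline{A_-})\ge0$, or $|A_+-A_-|\le|A_++A_-|$. This says that $|\beta-\tau_0|\le H$.

*Injectivity.* For distinct $\zeta,\zeta'$ in the disc,
$$\frac{\varphi(\zeta)-\varphi(\zeta')}{\zeta-\zeta'}=E\,\frac{1-V^2}{(1+\zeta V)(1+\zeta'V)}.$$
The integrand is nonzero and lies in a sector of opening less than $\pi$, so its mean is nonzero. This step is a form of Thale's (1956) univalence theorem for Stieltjes transforms.

*The image contains $E_R$.* Fix $1<\rho<R$ and $\zeta=\rho e^{i\theta}$. Put $\alpha_\pm=(\rho\pm\rho^{-1})/2$ and
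$$\ell(x)=\frac{\cos\theta}{\alpha_+}\operatorname{Re}x+\frac{\sin\theta}{\alpha_-}\operatorname{Im}x.$$
By Cauchy–Schwarz, $\ell<1$ on $E_\rho$. For $v\in[-r,r]$,
$$\frac{\zeta+v}{1+\zeta v}=\frac{\rho\{(1+v^2)\cos\theta+2\alpha_+v\}+i\rho(1-v^2)\sin\theta}{|1+\zeta v|^2}.$$
Using $\rho=\alpha_++\alpha_-$ and $\rho^{-1}=\alpha_+-\alpha_-$, we obtain
$$\ell\Big(\frac{\zeta+v}{1+\zeta v}\Big)=1+\Big(\frac{\alpha_-}{\alpha_+}\cos^2\theta+\frac{\alpha_+}{\alpha_-}\sin^2\theta\Big)\frac{1-\rho^2v^2}{|1+\zeta v|^2}>1.$$
Since $\ell$ is real-linear, taking expectations gives $\varphi(\zeta)\notin E_\rho$.

The open set $\varphi(\{|\zeta|<\rho\})$ therefore has no boundary point in the connected set $E_\rho$. It contains $\varphi(1)=1$, so it contains $E_\rho$. Let $\rho\uparrow R$ and substitute $\zeta=\varphi^{-1}(2p-1)$ in (6) to obtain the extension. At $p=1$ we have $\zeta=1$ and $W=1$, so $\beta(1)=E\tau$. (Krzyż and Złotkiewicz, 1971, give related covering theorems for other classes of functions with two prescribed values.)

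*Maximality.* Let $U$ be Bernoulli$(q)$ and put $y=2q-1$. Then $G(p,q)=P\{U=1,D(1)=1\}$ is a cell of the $2\times2$ table with margins $p,q$ and odds ratio $\Gamma$, that is, the copula of Plackett (1965). Solving the quadratic equation for this cell gives
$$G(p,q)=\frac{1+\xi+x+y-d}{4},\qquad d=\{(x-\xi y)^2+(\xi^2-1)(1-y^2)\}^{1/2}.\tag{7}$$
If $\tau$ is a small nonzero multiple of $U$, then $p\beta(p)$ is that multiple of $G(p,q)$.

For $|y|<1$, the polynomial $d^2$ has simple zeros at $x=\xi y\pm i\{(\xi^2-1)(1-y^2)\}^{1/2}$. These points sweep out the nonreal part of $\partial E_R$. Any larger connected open set contains one of them, and the square of an analytic function cannot have a simple zero. ∎

Corollary 1(a) follows from Bernstein's theorem applied to $\beta-\tau_0$. For (b), two candidate curves are analytic on a common ellipse containing $[0,1]$, and the rates accumulate in $[0,1]$. The identity theorem applies. ∎

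### B. Proofs of Theorem 2 and Corollary 2

**Lemma 1.** *The function $b$ maps $\mathcal E$ conformally onto the unit disc. Uniformly in $p_t\in[0,1]$, we have $|b|\le z_*<1$ on $[0,1]$, and $|b|\le1+C\delta$ for $x\in E_{R(1+\delta)}$ with $0<\delta\le c$.*

*Proof.* Since $|T_j|\le\rho^j$ on $E_\rho$, the series in (1) converges locally uniformly on $E_{R^2}$, uniformly in $p_t$. Write $2p_t-1=\cos\alpha$. On $\partial E_R$, write $x=(u+u^{-1})/2$ with $u=Re^{i\theta}$. From $2(x-\cos\alpha)=u(1-e^{i\alpha}/u)(1-e^{-i\alpha}/u)$ we get
$$\log|4r(p-p_t)|=-\sum_{j\ge1}\frac2j\,r^j\cos j\alpha\cos j\theta.$$
As $\operatorname{Re}T_j(x)=\frac12(R^j+r^j)\cos j\theta$, the real part of the exponent in (1) cancels this sum. So $|b|=1$ on the boundary. Since $b$ has exactly one zero, the maximum principle and Rouché's theorem give the first claim. The other two follow from compactness and a uniform bound on $b'$ near $\overline{\mathcal E}$. ∎

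*Proof of Theorem 2.* For a real power series $f=\sum f_jz^j$, write $\|f\|^2=\sum f_j^2$. Since
$$w^\top\Sigma w=\sum_{j\ge1}\Big(\sum_sw_sz_s^j\Big)^2,$$
Cauchy–Schwarz gives
$$\Big|f(0)-\sum_sw_sf(z_s)\Big|\le\|f-f(0)\|\,(w^\top\Sigma w)^{1/2}.\tag{8}$$
By Theorem 1 and Parseval's identity, $f=\beta\circ b^{-1}-\tau_0$ has $\|f\|\le H$. This proves (2).

The minimization follows the classical Blaschke-product argument of optimal recovery (Osipenko, 1972). Let
$$B(z)=\prod_s\frac{z-z_s}{1-z_sz}=\sum_jB_jz^j.$$
Then $|B|=1$ on the unit circle, $\|B\|=1$ and $|B_0|=\Pi$. Taking $f=B$ in (8) gives the lower bound on $w^\top\Sigma w$.

Suppose the $z_s$ are distinct. If one is zero, (3) puts all weight on it and the claim is immediate. Otherwise, for every polynomial $f$, the residue theorem gives
$$\frac{B_0}{2\pi i}\oint_{|z|=1}\frac{f(z)}{zB(z)}\,dz=f(0)-(1-\Pi^2)\sum_sw_s^\circ f(z_s).$$
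For $f=z^j$ the left side is $B_0B_j$, because $1/B=\overline B$ on the circle. The case $j=0$ gives $\sum_sw_s^\circ=1$. Squaring and summing the cases $j\ge1$ gives $w^{\circ\top}\Sigma w^\circ=\Pi^2/(1-\Pi^2)$. ∎

*Proof of Corollary 2.* The first claim is in Lemma 1. Let $2p_t-1=\cos\alpha$, with $\alpha$ uniform on $[0,\pi]$. For every $p\in[0,1]$, $\log|4(p-p_t)|$ has mean zero, as does each $T_j(2p_t-1)$ with $j\ge1$. Thus $\log\Pi$ has mean $K\log r$, and $\log p_t$ has mean $-\log4$. Consequently,
$$\sup_{p_t}\Pi\ge r^K,\qquad \sup_{p_t}p_t\Pi\ge r^K/4.\tag{9}$$

By (1), $|z_s|$ is symmetric in $p_s$ and $p_t$. Hence $\Pi=|F(2p_t-1)|$, where $F$ is analytic on $\overline{E_R}$, has modulus 1 on its boundary, and vanishes at the points $2p_s-1$. At Chebyshev rates, $F/T_K$ is analytic, and $|T_K|\ge(R^K-r^K)/2$ on the boundary. The maximum principle and $|T_K|\le1$ on $[-1,1]$ give the upper bound. ∎

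### C. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $a_\kappa(u)=\operatorname{expit}(\kappa+u\log\Gamma)$, with $a^-_\kappa=a_\kappa(0)$ and $a^+_\kappa=a_\kappa(1)$. Choose $\kappa_t$ so that $(a^-_{\kappa_t}a^+_{\kappa_t})^{1/2}=p_t$. Parametrize $u$ by $\theta\in[0,\pi]$ through
$$a_{\kappa_t}(u)=a^+_{\kappa_t}\cos^2(\theta/2)+a^-_{\kappa_t}\sin^2(\theta/2).$$
Give $\theta$ the density $p_t/\{\pi a_{\kappa_t}(u)\}$, which integrates to one by the choice of $\kappa_t$. Target adherence is then $p_t$, and $\theta$ is uniform among target adherers.

Choose $\kappa_s$ to produce the rate $p_s$. The ratio $a_{\kappa_t}/a_{\kappa_s}$ is a positive affine function of $a_{\kappa_t}$, and hence of $\cos\theta$. Among adherers in trial $s$, the density of $\theta$ is therefore a Poisson kernel,
$$\frac1\pi\,\frac{1-y_s^2}{1-2y_s\cos\theta+y_s^2},\qquad -1<y_s<1.$$
Comparing $\theta=0$ with $\theta=\pi$ gives $4\operatorname{artanh}y_s=\chi(\kappa_s)-\chi(\kappa_t)$, where $\chi(\kappa)=\log(a_\kappa^+/a_\kappa^-)$. Now
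$$-\chi'=a^+-a^-=(1-\Gamma^{-1})\,a^+(1-a^-),\qquad \frac{dp}{d\kappa}=E\{a(1-a)\}\le a^+(1-a^-).$$
Hence $|y_s|\ge\tanh\{(1-\Gamma^{-1})|p_s-p_t|/4\}$.

Take
$$\tau=\pm H\operatorname{Re}\prod_s\frac{e^{i\theta}-y_s}{1-y_se^{i\theta}},$$
which is even in $\theta$. Poisson's formula gives $\beta_s=0$ in every historical trial and $\beta_t=\pm H\prod_s(-y_s)$. Under (5), both signs give the same observed-data law. ∎

*Proof of Proposition 2.* In one trial, let $\tilde a$ be the true adherence probability. Let $a$ be the probability of the form in Assumption 2 that has the same mean. The difference of their logits lies in a closed interval of length $\eta$, which contains 0 because the means agree. Since $\log\operatorname{expit}$ is increasing and 1-Lipschitz, $\log(\tilde a/a)$ lies in that interval too.

Tilt the law of $U$ in proportion to $a(\tilde a/a)^\epsilon$, for $0\le\epsilon\le1$. The derivative in $\epsilon$ of the mean of $\tau$ is its covariance with $\log(\tilde a/a)$, which has modulus at most $H\eta/2$. Thus $|\beta_s-\beta(p_s)|\le H\eta/2$ in each trial, including the target. Combine this with (2) for the curve $\beta$. ∎

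### D. Proofs of Theorem 3 and Corollary 3

The lower bound needs an approximate converse to Theorem 1.

**Lemma 2.** *Let $0<\delta\le1$. Suppose $F(p)$ is real on $[0,1]$, and is analytic and bounded by $M$ for $x\in E_{R(1+\delta)}$. Then there is a signed measure $\nu$ on $[0,1]$, of total variation $\|\nu\|\le CM\delta^{-7/2}$, such that*
$$pF(p)=\int G(p,q)\,\nu(dq),\qquad 0\le p\le1.$$

*Proof.* We first diagonalize the Plackett density by the Legendre polynomials $P_j$. This identity is a form of Neumann's expansion in prolate spheroidal coordinates (see Hobson, 1931); we prove it directly.

In (7), $d^2=x^2+y^2-2\xi xy+\xi^2-1$ is symmetric and positive on $[-1,1]^2$. Differentiation gives
$$(1-x^2)d_{xx}=\frac{(\xi^2-1)(1-x^2)(1-y^2)}{d^3}=(1-y^2)d_{yy},\qquad k:=G_{pq}=-d_{xy}=\frac{(\xi^2-1)(\xi-xy)}{d^3}.$$
Applying $-\partial_x\partial_y$ to the first identity yields $\partial_x\{(1-x^2)k_x\}=\partial_y\{(1-y^2)k_y\}$. Integration by parts now shows that $\frac12\int_{-1}^1k(x,y)P_j(y)\,dy$ solves Legendre's equation of degree $j$. It is smooth on $[-1,1]$, so it equals $\mu_jP_j(x)$ for some $\mu_j$.

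At $x=1$ we have $k=(\xi^2-1)/(\xi-y)^2$. With $h(y)=(1-y^2)/\{2(\xi-y)\}$, Rodrigues' formula gives
$$\mu_j=\frac{j+1}2\int_{-1}^1h(y)^j\,\frac{\xi^2-1}{(\xi-y)^2}\,dy=\frac{j+1}2\int_{-1}^1h(y)^j\,dy.$$
The last step uses the substitution $y\mapsto(1-\xi y)/(\xi-y)$, which preserves $h$. The function $h$ is concave, vanishes at $\pm1$ and satisfies $h(r)=r$. It therefore dominates a tent function of height $r$, whence $\mu_j\ge r^j$.

Let $I_j(p)=\int_0^pP_j(2v-1)\,dv$. Integrate the eigenfunction identity in $p$, and then by parts in $q$, using $G(0,q)=G(p,0)=0$:
$$\mu_jI_j(p)=G(p,1)-\int_0^1G(p,q)\,dP_j(2q-1).$$
Since $|P_j|\le1$ on $[-1,1]$, its total variation there is at most $2j$. Hence $I_j=\int G(\cdot,q)\,\nu_j(dq)$ with $\|\nu_j\|\le(2j+1)R^j$.

By Cauchy's estimate, $|(pF)'|\le CM/\delta$ for $x\in E_{R(1+\delta/2)}$. Write $(pF)'=\sum_jc_jP_j(x)$. Subtracting the Chebyshev terms of degree below $j$ leaves $c_j$ unchanged. Bernstein's theorem and Cauchy–Schwarz then give
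$$|c_j|\le C(2j+1)^{1/2}(M/\delta)\,R^{-j}(1+\delta/2)^{-j}.$$
The measure $\nu=\sum_jc_j\nu_j$ represents $pF$, and
$$\|\nu\|\le C(M/\delta)\sum_j(2j+1)^{3/2}(1+\delta/2)^{-j}\le CM\delta^{-7/2}.\qquad∎$$

*Proof of Theorem 3.* The $\hat\beta_s$ are independent, with means $E\beta_s(\mathbf X)$ and variances at most $\Omega_{ss}$. By (2), the mean squared error of $\hat\psi$ is at most $p_t^2\,w^{*\top}Aw^*=p_t^2Q^2$. The estimator 0 has error at most $p_t$. It remains to prove the lower bound.

*Step 1: a least favorable curve.* Following the duality between linear estimators and hardest alternatives (Donoho, 1994), put
$$g(z)=-\frac{H^2}{Q}\sum_sw_s^*\frac{z_sz}{1-z_sz}.$$
Then $g(0)=0$ and $\|g\|^2=H^4\,w^{*\top}\Sigma w^*/Q^2\le H^2$. Since $Aw^*=Q^2\mathbf 1$, we have $Q+g(z_s)=\Omega_{ss}w_s^*/Q$. Therefore
$$\sum_sn_sp_s^2\{Q+g(z_s)\}^2=w^{*\top}\Omega w^*/Q^2\le1.$$
We claim that $g$, after a possible truncation, is analytic on $|z|\le1+c/L$ and satisfies
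$$g(0)=0,\qquad \sup_{|z|\le1+c/L}|g|\le CH\sqrt L,\qquad \sum_sn_sp_s^2\{Q+g(z_s)\}^2\le4.\tag{10}$$

Suppose $L=K$. With $B$ as in Appendix B, $g/B$ is a polynomial of degree at most $K$ divided by $\prod_s(z-z_s)$. It is analytic on $|z|\ge1$, including infinity, and its root mean square on the unit circle is at most $H$. Cauchy–Schwarz applied to its expansion in $1/z$ gives
$$|g(z)|\le H|B(z)|(1-|z|^{-2})^{-1/2},\qquad |z|>1.$$
On $|z|=1+(1-z_*)/(2K)$, each factor of $B$ has modulus at most $1+C/K$. The function $g$ has no pole inside this circle, so the maximum principle gives (10).

Suppose instead that $L=\log(N+2)$. Truncate the Taylor series of $g$ at degree $J=\lceil CL\rceil$. Each $g(z_s)$ changes by at most $z_*^{J+1}(1-z_*^2)^{-1/2}$, which is at most $N^{-1/2}$ for large enough $C$. The truncated series is bounded by $eH\sqrt J$ on $|z|\le1+1/J$. Again (10) follows.

By Lemmas 1 and 2, with $\delta=c/L$, there is a signed measure $\nu$ such that
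$$p\,g(b(p))=\int G(p,q)\,\nu(dq),\qquad \|\nu\|\le CHL^4.$$

*Step 2: realizing the curve as an average of models.* Set $\epsilon=c_0L^{-4}\min(1,Q^{-1})$. Here $c_0\le1/4$ depends only on $\Gamma$ and is small enough that $\epsilon\|\nu\|\le H/4$.

Draw $q$ from $|\nu|/\|\nu\|$ and let $\sigma=(d\nu/d|\nu|)(q)$. If $\nu=0$, choose them arbitrarily. Consider the model with
$$U\sim\text{Bernoulli}(q),\qquad \tau=\epsilon Q+\epsilon\sigma\|\nu\|U,$$
with intercepts that produce the prescribed adherence rates, and with outcomes (5). It satisfies both assumptions, and $|\tau|\le1/2$. Its ITT effect at rate $p$, averaged over the draw, is $\epsilon p\{Q+g(b(p))\}$. At $p_t$ this equals
$$\Delta=\epsilon p_tQ=c_0L^{-4}p_t\min(Q,1).$$

*Step 3: hiding the draw in the covariate.* We use a device of the kind in Robins and Ritov (1997). Split $[0,1]$ into $m$ equal cells and draw a model independently for each cell. This defines a prior on $\mathcal M$ under which $\psi\to\Delta$ in probability as $m\to\infty$.

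With probability tending to one, all participants fall in different cells. The marginal law of the data therefore converges in total variation to a product law $\mathbb P_1$. Under $\mathbb P_1$, active-control outcomes are fair coins, and placebo outcomes in trial $s$ have mean $\frac12-\epsilon p_s\{Q+g(z_s)\}$.

Let $\mathbb P_0$ be the law under (5) with $\tau\equiv0$, for which $\psi=0$. Bounding each observation's Kullback–Leibler divergence by its chi-squared divergence and using (10),
$$\operatorname{KL}(\mathbb P_1\|\mathbb P_0)\le2\epsilon^2\sum_sn_sp_s^2\{Q+g(z_s)\}^2\le8\epsilon^2.$$
By Pinsker's inequality, the total variation distance is at most $2\epsilon\le1/2$. For any estimator $\tilde\psi$, it follows that
$$\mathbb P_0(\tilde\psi\ge\Delta/2)+\mathbb P_1(\tilde\psi<\Delta/2)\ge1/2.$$
Letting $m\to\infty$ gives $\sup_{\mathcal M}P(|\tilde\psi-\psi|\ge\Delta/4)\ge1/4$. The worst-case root mean squared error is thus at least $\Delta/8$. ∎

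*Proof of Corollary 3.* (a) Theorem 3 and (9) give $K_n^{-4}r^{K_n}=O(n^{-1/2})$. When $K_n\le K_n^*$, taking logarithms yields $K_n\ge K_n^*-O(\log\log n)$.

(b) Interpolate the estimates $p_s\hat\beta_s$ at the zeros $x_s$ of $T_K$ and evaluate at $x=2p_t-1$. By discrete orthogonality, the interpolation weights are
$$K^{-1}\Big\{1+2\sum_{j=1}^{K-1}T_j(x_s)T_j(x)\Big\},$$
and their squares sum to at most 2. The variance is therefore at most $2/n$.

Given $\mathbf X$, the term $\tau_0p$ is interpolated exactly, and $|p\{\beta(p)-\tau_0\}|\le H\xi$ on $\mathcal E$. The interpolant of each $T_j$ is either 0 or $\pm T_i$ for some $i<K$. Bernstein's theorem then bounds the bias by $4H\xi r^K/(1-r)=O(n^{-1/2})$. ∎
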